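\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Jf}{\mathcal J}
\newcommand{\Reg}{\mathcal R}
\newcommand{\vb}{\bar v}
\newcommand{\vt}{\tilde v}
\newcommand{\Lb}{\bar L}

\title{Route Corridors and Optimal Resolution Allocation for\\ Hamilton--Jacobi Navigation in Random Multiscale Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many eddies of a multiscale flow must be resolved, and which ones, in order to plan a nearly time-optimal route? We answer this question, up to logarithmic factors, for steady random planar flows in which eddies of size $\ell$ have speed $\ell^\alpha$, $0<\alpha<3/2$. This range contains the $k^{-5/3}$, $k^{-2}$ and $k^{-3}$ energy spectra. With $N$ resolved eddies, the least expected extra travel time is of order $N^{-2\alpha/3}$ under uniform refinement and $N^{-4\alpha/3}$ under adaptive refinement. The lower bound holds for every adaptive strategy. The upper bound is attained by an explicit refinement indicator that uses only the eddies already resolved and the statistics of the flow. The main step is a stability theorem that needs neither uniqueness nor nondegeneracy of the optimal route: simultaneously for all endpoints, the routes within time $\mu$ of the optimum are confined to polylogarithmically many corridors of width $\mu^{3/(3+2\alpha)}$.
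\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle crossing an ocean current or a wind field chooses its route from a model in which finitely many eddies are resolved. Each further eddy has a price, in observations or in simulation, and the flow has eddies on every scale. The planner needs to know how much resolution a given tolerance on travel time requires, and where to put it.

Hu, Kong, and Yang~\cite{HKY} posed this question for Zermelo navigation. They proved that near a nondegenerate optimal route the regret, that is, the extra travel time, is quadratic in the $C^2$ norm of the model error, and that the selected route can jump at a tie. Their experiments show that refining the cells that matter to the decision can be far more efficient than refining uniformly. That refinement is guided by an oracle which knows the true flow, and they leave open the construction of an indicator computable from the reduced model. A second difficulty is that, for turbulent spectra, the unresolved field does not become small in $C^2$. The quadratic theory then does not apply, and only a first-order bound by the size of the flow error remains.

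We address both points for flows made of independent eddies on all dyadic scales. The relevant scales come from a classical balance. Among eddies of size $\ell$ and speed $a$, a detour of width $\ell$ and length $L$ costs $\ell^2/L$ and gains a random amount of order $a\sqrt{\ell L}$. The two agree at $L=\ell a^{-2/3}$, where the gain is $\ell a^{2/3}$, or $a^{4/3}$ per unit length. Our main observation is that \emph{the same eddies also break ties}. Routes whose travel times agree to much better than $\ell a^{2/3}$ can occupy only a few corridors of width $\ell$. The probability of an exception is so small that this holds for all endpoints at once, including endpoints on the cut locus and endpoints chosen after looking at the flow.

The last property leads to an allocation rule. The planner fills in the unresolved eddies at random, solves a forward and a backward Hamilton--Jacobi equation, and refines where the sum of the two values is close to its minimum. As soon as the remaining uncertainty allows, it commits to waypoints and continues separately between them. The waypoints depend on the flow, which is why uniformity in the endpoints is needed.

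Several ingredients have earlier sources. For a weakly random medium with one scale, $\ell a^{-2/3}$ is the distance at which rays form caustics~\cite{White}, and the gain $a^{4/3}$ is the front speed-up predicted by Kerstein and Ashurst~\cite{KA}. The exponent $4/3$ is theirs. Refinement by the sum of a forward and a backward value is the basis of the multilevel fast marching method of Akian, Gaubert, and Liu~\cite{AGL}, where the medium is known and the size of the near-optimal set enters as a hypothesis. Counting near-optimal points also governs the query complexity of maximizing a Brownian path~\cite{GVM}. The closest work on queries for shortest paths is that of Karntikoon et al.~\cite{KSGKSS}. They probe the heavy edges of a graph, simulate the others, and use concentration to estimate a distance with $(\varepsilon^{-1}\log n)^{O(1)}$ probes; to obtain a path they assume polynomially many candidates. We use the same idea of simulating what has not been probed. Posterior sampling is also used to select queries in~\cite{Hou,CADY}. For Zermelo's problem, discretization errors in smooth known winds are studied in~\cite{BDW,BJW}, and navigation with filtered turbulent forecasts is tested numerically in~\cite{Parfenyev}.

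In the proof of the corridor theorem, the small shift of the environment along a path is a Mermin--Wagner argument of the kind used by Dembin, Elboim, and Peled~\cite{DEP} in first-passage percolation. The fact that nearly optimal routes cannot cross at a large angle is a quantitative form of Mather's graph property~\cite{Mather}. To our knowledge, the corridor theorem and the matching bounds on the required resolution are new.

\vspace{0.4em}
\noindent{\bf Main results.} Let eddies of size $\ell$ have speed $\ell^\alpha$, which corresponds to the energy spectrum $k^{-1-2\alpha}$, and let $0<\alpha<3/2$. All orders below hold up to logarithmic factors. Theorem~\ref{thm:corridor} confines the routes within time $\mu$ of the optimum to a set of area $\mu^{3/(3+2\alpha)}$. Theorem~\ref{thm:main} shows that a model of uniform resolution $H$ has expected regret $H^{4\alpha/3}$, and that no other use of that model does better. It also shows that the least expected regret with $N$ adaptively resolved eddies is $N^{-4\alpha/3}$. Thus, of the $H^{-2}$ eddies in a uniform model, $H^{-1}$ suffice and can be found without an oracle, and fewer do not suffice. Table~\ref{tab:rates} lists the exponents for the standard spectra.

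\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
spectrum & $\alpha$ & corridor width & regret, uniform & regret, adaptive\\
\midrule
$k^{-5/3}$ & $1/3$ & $\mu^{9/11}$ & $N^{-2/9}$ & $N^{-4/9}$\\
$k^{-2}$ & $1/2$ & $\mu^{3/4}$ & $N^{-1/3}$ & $N^{-2/3}$\\
$k^{-3}$ & $1$ & $\mu^{3/5}$ & $N^{-2/3}$ & $N^{-4/3}$\\
\bottomrule
\end{tabular}
\caption{Sharp orders, up to logarithms, at tolerance $\mu$ and with $N$ resolved eddies.}
\label{tab:rates}
\end{table}

The model is defined in Section~\ref{sec:setup}. The corridor theorem is proved in Section~\ref{sec:stability} and the allocation theorem in Section~\ref{sec:allocation}. Section~\ref{sec:conclusion} discusses their scope, and Appendix~\ref{app:rays} contains the estimate on rays used by both.

\section{Random multiscale Zermelo navigation and model reduction}\label{sec:setup}

We first recall the travel-time functional, then define the random flow and the information available to a planner.

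\subsection{Time-optimal navigation and rays}

The vehicle moves in $\R^2$ with unit speed relative to a steady continuous field $w$ satisfying $|w|\le1-c_0$, where $c_0>0$. A \emph{route} is a Lipschitz curve. Its travel time is the Randers length~\cite{BRS}
\[
\Jf_w(\gamma)=\int F_w(\gamma,\dot\gamma),\qquad\text{where } F=F_w(x,y)\ge0\text{ solves }|y-Fw(x)|=F.
\]
Unless stated otherwise, routes are parameterized by their own \emph{$w$-clock}, so that $\dot\gamma=w(\gamma)+u$ with a heading $|u|=1$. The minimum time $T_w(x,y)$ from $x$ to $y$ is attained, satisfies the triangle inequality, and obeys
\begin{equation}\label{eq:compare}
\tfrac12|x-y|\le T_w(x,y)\le c_0^{-1}|x-y|.
\end{equation}
The functions $T_w(x,\cdot)$ and $T_w(\cdot,y)$ solve the Hamilton--Jacobi equations $|\nabla V|\pm w\cdot\nabla V=1$ away from $x$ and $y$, respectively.

The \emph{excess} of a route from $x$ to $y$ is $\Jf_w(\gamma)-T_w(x,y)$. The \emph{margin}
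\[
M_w^{x,y}(z)=T_w(x,z)+T_w(z,y)-T_w(x,y)
\]
is the least excess of a route through $z$. Taking a shortcut shows that a route with excess at most $\mu$ satisfies
\begin{equation}\label{eq:sojourn}
|t-t'|\le c_0^{-1}|\gamma(t)-\gamma(t')|+\mu.
\end{equation}

Put $p=u/(1+w\cdot u)$. At $y=w+u$, implicit differentiation gives $\partial_yF=p$ and $\partial_wF=-p$. Hence, if also $|w+q|\le1-c_0$,
\begin{equation}\label{eq:taylor}
\Jf_{w+q}(\gamma)=\int_0^{\Jf_w(\gamma)}\Bigl(1-p\cdot q(\gamma)+O\bigl(|q(\gamma)|^2\bigr)\Bigr)\,dt .
\end{equation}
For $w\in C^2$, every optimal route is a \emph{ray}, meaning a solution of Zermelo's equations~\cite{Zermelo}
\begin{equation}\label{eq:ray}
\dot\rho=w(\rho)+u,\qquad \dot\theta=-u\cdot Dw(\rho)\,u^\perp,\qquad u=u(\theta)=(\cos\theta,\sin\theta).
\end{equation}
Here $\perp$ denotes rotation by $\pi/2$. Along a ray, $\dot p=-Dw^\top p$.

\subsection{True and reduced models}

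Fix $0<\alpha<3/2$ and set
\[
\ell_j=2^{-j},\qquad a_j=\ell_j^\alpha,\qquad E_j=\ell_ja_j^{2/3},\qquad \delta_j=a_j^{4/3}.
\]
Let $\psi$ be a vector field supported in the open disc of radius $R$ about the origin. A \emph{cell} of \emph{level} $j\ge1$ is a pair $K=(j,k)$ with $k\in\Z^2$. We identify it with the closed disc of center $\ell_jk$ and radius $R\ell_j$. It carries the eddy $\psi_K(x)=a_j\psi(x/\ell_j-k)$ and a random coefficient $\xi_K$. Given a known mean flow $v_0$, define
\[
f_j=\sum_{K\text{ of level }j}\xi_K\psi_K,\qquad v_n=v_0+\sum_{j=1}^nf_j,\qquad v=v_\infty .
\]
The true flow is $v$, and $v_n$ is its reduction to the uniform resolution $H=\ell_n$.

\begin{assumption}\label{as:main}
The following conditions hold throughout.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The fields $v_0$ and $\psi$ are $C^3$ with bounded derivatives, and $|v_0|+\sum_K|\psi_K|\le1-c_0$.
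\item The $\xi_K$ are independent, identically distributed and centered, with values in $[-1,1]$. On some open interval $I$ their law has a positive $C^2$ density $\varrho$.
\item For every $z\in\R^2$ and all unit vectors $u,\tau$ with $u\cdot\tau>0$, each of the integrals
\begin{equation}\label{eq:nondeg}
\int_\R u\cdot\psi(z-k+s\tau)\,ds,\qquad \int_\R u\cdot D\psi(z-k+s\tau)\,\tau^\perp ds
\end{equation}
is nonzero for some $k\in\Z^2$, not necessarily the same for both.
\end{enumerate}
\end{assumption}

Condition (A3) says that every straight line feels some eddy. By periodicity and compactness, for $u\cdot\tau\ge c_0/2$ one can choose $k$ at bounded distance from $z$ with the integral bounded away from zero. The inequality $u\cdot\tau\ge c_0/2$ holds whenever $\tau$ is the direction of $w+u$.

For an incompressible example, let $\psi=(\nabla\varphi)^\perp$ with $\varphi$ radial, and let $P(r)$ be the integral of $\varphi$ over a line at signed distance $r$ from the origin. The integrals \eqref{eq:nondeg} are $-(u\cdot\tau)P'$ and $-(u\cdot\tau)P''$, evaluated at $(z-k)\cdot\tau^\perp$. So (A3) holds if $P'$ and $P''$ do not vanish on $[2,4]$. This is the case for a multiple of $e^{-|x|^2/2}$ cut off smoothly at a large radius. The amplitude of the eddies is restricted only by (A1), and $v_0$ may have conjugate points and tied routes.

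\subsection{Planners and regret}

Fix a start $x_0$ and a target $x_T\ne x_0$. To \emph{resolve} a cell is to learn its coefficient. A \emph{planner with budget $N$} knows the law of $v$ and resolves at most $N$ cells. Each choice may depend on the earlier answers and on independent randomness. The planner then commits to a route $\hat\gamma$ from $x_0$ to $x_T$ and incurs the committed-route regret of~\cite{HKY},
\[
\Reg(\hat\gamma)=\Jf_v(\hat\gamma)-T_v(x_0,x_T).
\]
Let $\Reg_{\rm ad}(N)$ be the infimum of $\E\Reg(\hat\gamma)$ over all such planners. Let $\Reg_{\rm unif}(n)$ be the infimum over planners that are given all coefficients of levels at most $n$ and no others. A bounded planning region contains of order $4^n$ such cells.

\paragraph{Conventions.}
The constants $c,C>0$ may change from line to line. They depend only on the data of Assumption~\ref{as:main}, on $x_0,x_T$, and on a fixed disc $B$. All curves that we analyze stay in a bounded region, and estimates stated on $B$ are applied on a disc large enough to contain it. The letter $\lambda$ denotes a sufficiently large integer, and $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in all other variables. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-c\lambda^2}$. An intersection of $2^{C\lambda}$ such events also holds w.o.p.

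\section{Stability of near-optimal decisions}\label{sec:stability}

In a rough flow there is no second variation from which to deduce stability. We bound the whole set of near-optimal routes instead.

\begin{theorem}\label{thm:corridor}
Let $1\le n\le\infty$ and $\max\{2^{-\lambda},E_n\}\le\mu\le1$, where $E_\infty=0$. Put $r=\mu^{3/(3+2\alpha)}$. With overwhelming probability, for all $x,y\in B$ the set $\{M_{v_n}^{x,y}\le\mu\}$ can be covered by
\[
\lambda^C\bigl(1+|x-y|/r\bigr)
\]
discs of radius $r$.
\end{theorem}

One may take $\lambda$ of order $\log(1/\mu)$. The width $r$ is smaller than the width $\mu^{1/2}$ around a nondegenerate route in a smooth flow, and its exponent is sharp (Remark~\ref{rem:sharp}). We first study rays of the reduced models, then show that near-optimal routes follow these rays, and finally count the rays they can follow.

\subsection{Rays and values of the reduced models}

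For a level $1\le j\le\lambda$ we abbreviate
\[
\ell=\ell_j,\quad a=a_j,\quad E=E_j,\quad \vb=v_{j-1},\quad \Lb=\lambda^{-1}\ell a^{-2/3}.
\]
The next lemma says that rays do not focus within time $\Lb$. It is proved in Appendix~\ref{app:rays}.

\begin{lemma}\label{lem:rays}
Let $1\le j\le\lambda$ and $w\in\{v_{j-1},v_j\}$. Then $\|Dw\|_\infty\le C/(\lambda\Lb)$, so the heading and velocity of a ray change by $o(1)$ in time $\Lb$. Moreover, w.o.p.\ the following hold for every ray of $w$ with $\rho(0)\in B$ and all $|t|\le\Lb$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bigl|\int_0^tp\cdot f_j(\rho)\,ds\bigr|\le C\lambda^{1/2}E$.
\item Every solution $(Y,\Theta)$ of the linearization of \eqref{eq:ray} satisfies
\[
|\Theta(t)-\Theta(0)|+\bigl|\dot Y(t)-\Theta(0)\,u(\theta(0))^\perp\bigr|\le C\lambda^{-1/2}\bigl(|\Theta(0)|+|Y(0)|/\Lb\bigr).
\]
\end{enumerate}
\end{lemma}

We call $\vb$ \emph{stable} if (b) holds for $w=\vb$. This event depends only on the levels below $j$. Consider two rays of a stable field with initial data $(x,\theta)$ and $(x',\theta')$, where $|\theta'-\theta|\le\pi$. Integrating (b) in time and along the segment between the data gives, for $|t|\le\Lb$,
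\begin{equation}\label{eq:tworays}
\rho'(t)-\rho(t)=x'-x+t\bigl(u(\theta')-u(\theta)\bigr)+o\bigl(|x'-x|+|t||\theta'-\theta|\bigr).
\end{equation}

\begin{proposition}\label{prop:value}
Let $1\le j\le\lambda$. With overwhelming probability, for all $j\le n\le\infty$ and $x,y\in B$,
\begin{equation}\label{eq:value}
|T_{v_n}(x,y)-T_{v_{j-1}}(x,y)|\le\lambda^2\bigl(E_j+\delta_j|x-y|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Cut an optimal ray of $v_j$ or of $v_{j-1}$ into at most $C(1+|x-y|/\Lb)$ pieces of duration at most $\Lb$, and evaluate it in the other field. By \eqref{eq:taylor}, Lemma~\ref{lem:rays}(a), and the relations $E_j/\Lb=\lambda\delta_j$ and $a_j^2\le\delta_j$,
\[
|T_{v_j}(x,y)-T_{v_{j-1}}(x,y)|\le C\lambda^{3/2}\bigl(E_j+\delta_j|x-y|\bigr).
\]
Apply this at every level $i\ge j$, with $\lambda+i-j$ in place of $\lambda$. The failure probabilities sum to at most $Ce^{-c\lambda^2}$. The bounds sum to at most the right side of \eqref{eq:value}, because $E_i$ and $\delta_i$ decay geometrically. The case $n=\infty$ follows from uniform convergence of $v_n$.
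\end{proof}

Stability also gives coordinates around each ray in which the cost of a detour is quadratic.

\begin{lemma}\label{lem:box}
Let $\vb$ be stable and let $\rho$ be its ray with initial data $(x,\theta)$. For $|b|,|t|\le\Lb$, let $X(b,t)$ be the position at time $t$ of the ray with initial data $(x+b\,u(\theta)^\perp,\theta)$. Let $u_*$ and $p$ be the heading and covector of that ray. Then
\begin{equation}\label{eq:chart}
X_b=u(\theta)^\perp+o(1),\qquad X_t=\vb(x)+u(\theta)+o(1),\qquad |\partial_tX_b|+|\partial_bp|=o(1/\Lb).
\end{equation}
The map $X$ is uniformly bi-Lipschitz, and its inverse $z\mapsto(b(z),W(z))$ is defined for $|z-x|\le c\Lb$. For all unit vectors $u$ and all real $\beta$,
\begin{equation}\label{eq:calib}
\nabla W=p,\qquad \nabla W\cdot(\vb+u)=1-\tfrac12|p|\,|u-u_*|^2,\qquad F_{\vb}(X,X_t+\beta X_b)\le1+C\beta^2 .
\end{equation}
For $z\ne z'$ within distance $\Lb/\lambda$ of $x$, with $\Delta b=b(z')-b(z)$ and $\Delta W=W(z')-W(z)$,
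\begin{equation}\label{eq:twosided}
\Delta W+c\,\frac{(\Delta b)^2}{T_{\vb}(z,z')}\le T_{\vb}(z,z')\le\Delta W+C\,\frac{(\Delta b)^2}{\Delta W},
\end{equation}
where the upper bound requires $\Delta W>0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rays} with $\Theta(0)=0$ gives \eqref{eq:chart}. Thus $DX$ is within $o(1)$ of a constant matrix whose determinant has modulus $1+\vb(x)\cdot u(\theta)\ge c_0$. This gives the claims about the inverse.

We have $p\cdot X_t=1$. The quantity $p\cdot X_b$ vanishes at $t=0$, and its time derivative is $-p\cdot D\vb\,X_b+p\cdot(D\vb\,X_b+u_*^\perp\partial_b\theta)=0$. Hence $\nabla W=p$. The second identity in \eqref{eq:calib} follows from $p\cdot(\vb+u_*)=1$ and $p=|p|u_*$. It is the Weierstrass excess formula, used in the same form in~\cite{HKY}. The function $\beta\mapsto F_{\vb}(X,X_t+\beta X_b)$ equals $1$ at $\beta=0$, has derivative $p\cdot X_b=0$ there, has bounded second derivative nearby, and grows at most linearly. This proves the third relation.

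The upper bound in \eqref{eq:twosided} follows by using the route that is straight in the coordinates $(b,t)$. For the lower bound, follow an optimal route from $z$ to $z'$. It stays in the chart by \eqref{eq:compare}, and along it $\dot b=\nabla b\cdot(u-u_*)$. So $1-\dot W\ge c\,\dot b^2$ by \eqref{eq:calib}. Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Near-optimal routes follow rays}\label{subsec:follow}

Call a level $j\le\lambda$ \emph{fine} if $a_j\le\lambda^{-12}$. For a fine level put
\[
L=\lambda^{-3}\Lb=\lambda^{-4}\ell a^{-2/3},\qquad \eta=3\lambda^2E .
\]
Then
\begin{equation}\label{eq:scales}
L\ge\lambda^4\ell,\qquad \eta=o(\ell),\qquad \sqrt{\eta L}=o(\ell).
\end{equation}
Fix a fine level $j$, a field $w=v_n$ with $n\ge j$, and points $x,y\in B$. Write $T=T_w(x,y)$. A route from $x$ to $y$ is \emph{good} if its excess in $w$ is at most $E$.

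\begin{lemma}\label{lem:follow}
Suppose that $\vb$ is stable and \eqref{eq:value} holds. There is a constant $c_1\in(0,1)$ such that all good routes $\gamma,\gamma'$ have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $0\le t_1-t_0\le10L$ and $\rho$ is an optimal ray of $\vb$ from $\gamma(t_0)$ to $\gamma(t_1)$, prolonged if necessary, then $|\gamma(t_0+s)-\rho(s)|=o(\ell)$ for $0\le s\le t_1-t_0$.
\item Fix $D\ge1$. If $2L\le t_0\le T-2L$ and $\gamma$ comes within $D\ell$ of the point $\gamma'(t_0)$, then $|\gamma(t)-\gamma'(t)|\le CD\ell$ for $|t-t_0|\le c_1L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow $\gamma$ until time $t$, go optimally to $\gamma'(t')$, and continue along $\gamma'$. This takes time at least $T$, so
\begin{equation}\label{eq:splice}
T_w(\gamma(t),\gamma'(t'))\ge t'-t-E .
\end{equation}
For points at distance at most $\Lb$, \eqref{eq:value} gives $|T_w-T_{\vb}|\le2\lambda^2E$. For such points we therefore have
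\begin{equation}\label{eq:splice2}
T_{\vb}(\gamma(t),\gamma'(t'))\ge t'-t-\eta,\qquad T_{\vb}(\gamma(t),\gamma(t'))\le t'-t+\eta\quad(t\le t').
\end{equation}
The roles of the two routes can be exchanged, and they may coincide.

(a) Use the chart of $\rho$ and put $z=\gamma(t_0+s)$. By \eqref{eq:splice2}, $W(\gamma(t_1))=T_{\vb}(\gamma(t_0),\gamma(t_1))$ is within $\eta$ of $t_1-t_0$. Applying \eqref{eq:twosided} and \eqref{eq:splice2} before and after $z$ gives
\[
W(z)+c\,b(z)^2/L\le s+\eta,\qquad W(\gamma(t_1))-W(z)\le t_1-t_0-s+\eta .
\]
Hence
\begin{equation}\label{eq:shadow}
|W(z)-s|\le2\eta,\qquad b(z)^2\le C\eta L,
\end{equation}
and (a) follows from \eqref{eq:scales}.

(b) By \eqref{eq:splice} in both orders, the time at which $\gamma$ approaches $\gamma'(t_0)$ is within $CD\ell$ of $t_0$. So $|\gamma(t_0)-\gamma'(t_0)|\le CD\ell$. Take the chart from (a) for $\gamma$ on $[t_0-2L,t_0+2L]$, and add a constant to $W$ so that $W(\gamma(t))=t+O(\eta)$. For $|t-t_0|\le c_1L$, write the coordinates of $\gamma'(t)$ as $(b(t),t+\omega(t))$. Speeds are at most $2$, so $|\omega(t)|\le L/2$ when $c_1$ is small.

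Apply the first inequality in \eqref{eq:splice2} and the upper bound in \eqref{eq:twosided} to the pairs $(\gamma(t-L),\gamma'(t))$ and $(\gamma'(t),\gamma(t+L))$. With \eqref{eq:shadow}, they give $L-\eta\le L\pm\omega(t)+C\eta+Cb(t)^2/L$. That is,
\begin{equation}\label{eq:omega}
|\omega(t)|\le C\bigl(\eta+b(t)^2/L\bigr).
\end{equation}
Next apply the second inequality in \eqref{eq:splice2} and the lower bound in \eqref{eq:twosided} to $\gamma'$ between the times $t_0$ and $t$. This yields
\[
(b(t)-b(t_0))^2\le Cc_1L\bigl(\eta+|\omega(t)|+|\omega(t_0)|\bigr)\le Cc_1\bigl(\eta L+b(t)^2+b(t_0)^2\bigr).
\]
For small $c_1$ it follows that $|b(t)|\le2|b(t_0)|+\ell\le CD\ell$. Then $\omega(t)=o(\ell)$ by \eqref{eq:omega}, which proves (b).
\end{proof}

\subsection{The number of competing corridors}

We keep the setting of Section~\ref{subsec:follow} and put $\mu_*=\lambda^{-4}E$. Suppose that many corridors were tied to within $\mu_*$. A small change of the coefficients could then make any chosen subset of them win, and the subset could be almost recovered from the changed flow. Comparing the number of choices with the cost of the change shows that such ties are very unlikely.

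\begin{lemma}\label{lem:few}
There is a constant $C_1$ such that, for fixed $x,y\in B$ and $t\ge2L$, the following holds w.o.p. If $t\le T-3L$, then there are no $\lambda^6$ routes from $x$ to $y$, each with excess at most $2\mu_*$, whose positions at time $t$ are pairwise more than $C_1\ell$ apart.
\end{lemma}

\begin{proof}
We may assume that $\vb$ is stable. All constructions below are made conditionally on the levels below $j$. Put $L_1=c_1L$.

\emph{Test rays.} A \emph{test ray} is a ray $\rho:[0,L_1]\to\R^2$ of $\vb$ whose initial point lies in a grid of mesh $\ell/\lambda$ in a fixed large disc, and whose initial heading $u_\rho$ lies in an angular grid of mesh comparable to $\ell/(\lambda L)$. There are at most $2^{C\lambda}$ test rays. If \eqref{eq:value} holds and $t\le T-3L$, then by Lemma~\ref{lem:follow}(a) and \eqref{eq:tworays} every good route $\gamma$ \emph{follows} some test ray, in the sense that
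\[
|\gamma(t+s)-\rho(s)|=o(\ell)\qquad(0\le s\le L_1).
\]
The \emph{tube} of $\rho$ is the union of the level-$j$ cells that $\rho$ meets. There are at most $CL/\ell$ of them, and sums over $K$ below run over these cells. Put
\[
g_K=\int_0^{L_1}u_\rho\cdot\psi_K(\rho(s))\,ds .
\]
On each time interval of length $O(\ell)$, the ray is within $o(\ell)$ of a uniform straight motion. Condition (A3) therefore gives $|g_K|\ge ca\ell$ for at least $cL/\ell$ cells, while $|g_K|\le Ca\ell$ for all cells.

\emph{The shift.} Fix a nonzero function $\chi\ge0$ in $C_c^\infty(I)$ and let $h=\lambda^{-1}\sqrt{\ell/L}$. Note that $haL=\lambda^{-3}E=\lambda\mu_*$. Let $\Phi_\rho$ act on the coefficients of the tube by
\[
\xi_K\longmapsto\xi_K+h\operatorname{sign}(g_K)\chi(\xi_K).
\]
Each of these maps is a diffeomorphism of $I$ and the identity elsewhere. By a change of variables, $\Prob(\Phi_\rho A)=\E[\mathbf 1_A\,Q_\rho]$ for every event $A$, where
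\[
\log Q_\rho=h\sum_K\operatorname{sign}(g_K)\frac{(\varrho\chi)'}{\varrho}(\xi_K)+O(h^2L/\ell).
\]
The function $(\varrho\chi)'/\varrho$, extended by zero, is bounded and has mean zero, and $h^2L/\ell=\lambda^{-2}$. Hoeffding's inequality and $L/\ell\ge\lambda^4$ show that, w.o.p., every test ray satisfies
\begin{equation}\label{eq:goodshift}
Q_\rho\ge c,\qquad \sum_K|g_K|\chi(\xi_K)\ge caL .
\end{equation}
Let $\mathcal G$ be the event that $\vb$ is stable and that \eqref{eq:value} and \eqref{eq:goodshift} hold.

The shift adds to $w$ a field $q$ supported in the tube, with $|q|+\ell|Dq|\le Cha$. Suppose that $\mathcal G$ holds and that a good route $\gamma$ follows $\rho$. By \eqref{eq:sojourn}, $\gamma$ meets the tube only at times within $C\ell$ of $[t,t+L_1]$. On this interval $w(\gamma)=w_0+o(1)$, where $w_0=\vb(\rho(0))$, and the displacement of $\gamma$ is $L_1(w_0+u_\rho+o(1))$. Its heading therefore satisfies
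\[
\int_t^{t+L_1}|u-u_\rho|^2\,ds=2\int_t^{t+L_1}(1-u\cdot u_\rho)\,ds=o(L).
\]
Now \eqref{eq:taylor} and \eqref{eq:goodshift} give
\begin{equation}\label{eq:gain}
\Jf_{w+q}(\gamma)-\Jf_w(\gamma)=-\frac{h}{1+w_0\cdot u_\rho}\sum_K|g_K|\chi(\xi_K)+o(haL)\le-c\lambda\mu_* .
\end{equation}

\emph{Recovering the shifted rays.} Fix $T_*\in\mu_*\Z$. Only $2^{C\lambda}$ values are relevant, so it suffices to bound the probability of the following event $\mathcal B$: the event $\mathcal G$ holds, $T_*<T\le T_*+\mu_*$, $t\le T-3L$, and there are routes $\gamma_1,\dots,\gamma_{\lambda^6}$ as in the statement.

On $\mathcal B$, choose test rays $\rho_k$ that these routes follow. Every point in the tube of $\rho_k$ is within $(2R+1)\ell$ of $\gamma_k([t,t+L_1])$. Lemma~\ref{lem:follow}(b) thus provides a constant $C_1$ with the following property:
\begin{equation}\label{eq:exclusive}
\begin{gathered}
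\text{a good route that comes within $(2R+1)\ell$ of the tube of $\rho_k$}\\
\text{is within $C_1\ell$ of $\gamma_k(s)$ at every time $s\in[t,t+L_1]$.}
\end{gathered}
\end{equation}
With this choice of $C_1$, the tubes are disjoint and each $\gamma_k$ avoids the tubes of the other rays. Call a set $S$ of $\lambda^2$ test rays \emph{eligible} if it is contained in some family $\{\rho_k\}$ obtained in this way. Let $\Phi_S$ be the composition of the shifts $\Phi_\rho$ with $\rho\in S$, and let $w'$ be the shifted field.

Call a test ray $\rho$ \emph{active} in a field if, in that field, some route from $x$ to $y$ of duration at most $T_*$ is within $\ell$ of $\rho(0)$ at time $t$ and within $\ell$ of $\rho(L_1)$ at time $t+L_1$. We claim that for eligible $S$,
\begin{equation}\label{eq:active}
\text{every ray in $S$ is active in $w'$, and at most $C\lambda^5$ test rays are active in $w'$.}
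\end{equation}

A route with excess at most $L$ in $w$ or in $w'$ spends time at most $CL$ in each tube, by \eqref{eq:sojourn}. Its two clocks therefore differ by at most $C\lambda^2haL=CE/\lambda=o(\ell)$. If $\rho_k\in S$, then \eqref{eq:gain} gives $\Jf_{w'}(\gamma_k)\le T_*+3\mu_*-c\lambda\mu_*\le T_*$. So $\rho_k$ is active.

Conversely, let $\gamma$ show that $\rho$ is active in $w'$. The clock comparison for an optimal route of $w'$ gives $T_{w'}(x,y)\ge T-CE/\lambda$. Hence $\gamma$ has excess at most $CE/\lambda$ in $w'$, and the clock comparison for $\gamma$ shows that it is good in $w$. Since $\Jf_{w'}(\gamma)\le T_*<T\le\Jf_w(\gamma)$, it must meet the tube of some $\rho_k\in S$. By \eqref{eq:exclusive}, the rays $\rho$ and $\rho_k$ are within $C\ell$ of each other at times $0$ and $L_1$. By \eqref{eq:tworays}, their initial headings differ by at most $C\ell/L$. For each $\rho_k\in S$ this leaves $C\lambda^2$ initial points and $C\lambda$ headings, which proves \eqref{eq:active}.

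\emph{Counting.} Let $\mathcal A$ be the set of test rays active in $w$. For a fixed set $S$ of $\lambda^2$ test rays with disjoint tubes, let $\mathcal B_S$ be the event that $\mathcal B$ occurs and $S$ is eligible. The density factor of $\Phi_S$ is $\prod_{\rho\in S}Q_\rho$. So \eqref{eq:goodshift} and \eqref{eq:active} give
\[
\Prob(\mathcal B_S)\le C^{\lambda^2}\,\Prob(\Phi_S\mathcal B_S)\le C^{\lambda^2}\,\Prob\bigl(S\subset\mathcal A,\ |\mathcal A|\le C\lambda^5\bigr).
\]
On $\mathcal B$ there are at least $\binom{\lambda^6}{\lambda^2}\ge\lambda^{4\lambda^2}$ eligible sets. A set with at most $C\lambda^5$ elements has at most $(C\lambda^3)^{\lambda^2}$ subsets of size $\lambda^2$. Summing over $S$ gives $\Prob(\mathcal B)\le(C/\lambda)^{\lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corridor}]
Let $j$ be the largest integer with $\lambda^{-4}E_j\ge\mu$. Then $j\le\min\{n,\lambda\}$ and $r\le\ell_j\le2\lambda^4r$. If $a_j>\lambda^{-12}$, then $r\ge\lambda^{-C}$ and the claim holds because the set is bounded. So let $j$ be fine. Moving $x$ and $y$ to a grid of mesh $c\mu_*$ changes all margins by at most $\mu_*$. It therefore suffices, for endpoints in this grid, to cover the routes of excess at most $2\mu_*$ by $C\lambda^6(1+T/\ell)$ discs of radius $C\ell$. With overwhelming probability, Lemma~\ref{lem:follow} applies and the conclusion of Lemma~\ref{lem:few} holds for all grid endpoints and all relevant $t\in\ell\Z$.

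If $T\le6L$, then by Lemma~\ref{lem:follow}(a) all these routes lie within $\ell$ of one optimal ray of $\vb$, and we are done. Otherwise, at each time in $\ell\Z\cap[2L,T-3L]$ their positions are covered by $\lambda^6$ discs of radius $C_1\ell$. Speeds are bounded, so after enlarging the discs this covers the routes between the first and last such times, $t_-$ and $t_+$.

On $[0,t_-]$ each route is within $o(\ell)$ of a ray issuing from $x$. By \eqref{eq:tworays}, two routes that are in the same disc at time $t_-$ stay within $C\ell$ of each other on $[0,t_-]$. The initial parts thus need at most $C\lambda^6L/\ell$ further discs. After time $t_+$, each route is within $o(\ell)$ of a ray that reaches $y$ at time $T+O(\eta)$. The same argument, run backward from $y$, covers the final parts.
\end{proof}

\begin{remark}\label{rem:sharp}
In the setting of Lemma~\ref{lem:follow}, let $\gamma$ be optimal, let $2L\le t\le T-2L$, and let $|z-\gamma(t)|\le\ell$. Join $\gamma(t-L)$ to $z$ and $z$ to $\gamma(t+L)$. Then \eqref{eq:value}, \eqref{eq:twosided} and \eqref{eq:shadow} give $M_w^{x,y}(z)\le C(\eta+\ell^2/L)\le C\lambda^4\ell^{(3+2\alpha)/3}$. So the exponent of the width in Theorem~\ref{thm:corridor} cannot be improved.
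\end{remark}

\section{Decision margins and optimal resolution allocation}\label{sec:allocation}

We now determine how much resolution a given regret requires.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main} there is a constant $C$ such that the following hold for all sufficiently large $N$ and $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The least expected regret with $N$ adaptively resolved cells satisfies
\[
(\log N)^{-C}N^{-4\alpha/3}\le\Reg_{\rm ad}(N)\le(\log N)^CN^{-4\alpha/3}.
\]
The upper bound is achieved by the planner of Section~\ref{subsec:planner}.
\item Let $H=2^{-n}$, and let $\gamma_n$ be any optimal route of $v_n$ selected from that model. Then
\[
n^{-C}H^{4\alpha/3}\le\Reg_{\rm unif}(n)\le\E\Reg(\gamma_n)\le n^CH^{4\alpha/3}.
\]
\end{enumerate}
\end{theorem}

Up to logarithms, a tolerance $\varepsilon$ thus requires $\varepsilon^{-3/(2\alpha)}$ cells under uniform refinement and $\varepsilon^{-3/(4\alpha)}$ under the best adaptive refinement. We describe the planner first and prove the lower bounds afterward.

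\subsection{A computable refinement indicator}\label{subsec:planner}

Fix a large final level $n$, and put $\lambda=2n$ and $j_0=\lceil6\log_2n\rceil$. For $j_0\le j\le n$ define
\[
\nu_j=2^{\lfloor((2\alpha+1)j-8\alpha n/3)_+\rfloor},\qquad \sigma_j=\bigl(\ell_j^{2\alpha+1}/\nu_j\bigr)^{1/2},\qquad \mu_j=n^2\sigma_j .
\]
At stage $j$, waypoints divide the mission into $\nu_j$ \emph{legs}. The number $\sigma_j$ is the scale of the uncertainty that the levels above $j$ cause in the duration of one leg. The number of legs stays equal to one until this uncertainty falls below the target regret $\delta_n$. From the definitions, $\nu_{j_0}=1$ and
\begin{equation}\label{eq:param}
\frac{\nu_{j+1}}{\nu_j}\in\{1,2,4,8,16\},\qquad \frac1{16}\le\frac{\sigma_{j+1}}{\sigma_j}\le\frac1{\sqrt2},\qquad \nu_j\sigma_j\le\max\{\ell_j^{\alpha+1/2},\delta_n\}\le n^{-3}.
\end{equation}
Moreover, $\nu_j\sigma_j\le C\delta_n$ whenever $\nu_{j+1}>\nu_j$.

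A \emph{completion} $\vt$ is a field of the same form as $v_n$ in which the resolved coefficients are kept and the others are drawn afresh from their law.

\medskip
\noindent\textbf{The margin planner.} Start with the single leg $(x_0,x_T)$. Resolve all cells of level at most $j_0$ that meet the disc of radius $2(1+|x_T-x_0|/c_0)$ about $x_0$. For $j=j_0,\dots,n-1$, do the following.
\begin{enumerate}
\item Draw a completion $\vt$.
\item On each leg, cut an optimal route of $\vt$ into $\nu_{j+1}/\nu_j$ pieces of equal duration. Their pairs of endpoints are the new legs.
\item For each new leg $(z,z')$, resolve all cells of level at most $j+1$ that meet the set
\begin{equation}\label{eq:indicator}
\bigl\{M_{\vt}^{z,z'}\le\tfrac65\mu_{j+1}\bigr\}.
\end{equation}
\end{enumerate}
Finally, draw a completion and concatenate its optimal routes on the legs.
\medskip

The indicator \eqref{eq:indicator} takes two Hamilton--Jacobi solves per leg. It uses no unresolved coefficient of the true flow.

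\begin{proposition}\label{prop:upper}
With overwhelming probability, the margin planner resolves at most $n^C2^n$ cells and returns a route with $\Jf_{v_n}(\hat\gamma)\le T_{v_n}(x_0,x_T)+n^3\delta_n$.
\end{proposition}

Omitting the levels above $j$ would bias travel times by an amount of order $\delta_j$, which is much larger than $\sigma_j$. A completion has no such bias, and the next lemma bounds its error.

\begin{lemma}\label{lem:conc}
Let $w,w'$ be copies of $v_n$ that share the levels up to $j$ and are otherwise independent, and let $2^{-\lambda}\le d\le C$. With overwhelming probability, for all $z,z'\in B$ with $|z-z'|\le d$,
\[
|T_w(z,z')-T_{w'}(z,z')|\le C\lambda\bigl(\ell_j^{2\alpha+1}d\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use the following form of Talagrand's convex distance inequality~\cite{Talagrand}; see~\cite[Section~4.2]{Ledoux}. Let $f$ be a function of finitely many independent variables. Suppose that for each $\xi$ there are weights $c_K(\xi)\ge0$ with $\sum c_K(\xi)^2\le\sigma^2$ and $f(\xi')\le f(\xi)+\sum c_K(\xi)\mathbf 1_{\{\xi'_K\ne\xi_K\}}$ for all $\xi'$. Then $\Prob(|f-\operatorname{med}f|\ge s)\le4e^{-s^2/(4\sigma^2)}$.

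Fix $z,z'$, condition on the levels up to $j$, and take $f=T_w(z,z')$. For a cell $K$ of level $i>j$, let $t_K$ be the time that a chosen optimal route spends in $K$. By \eqref{eq:taylor} we may take $c_K=Ca_it_K$. By \eqref{eq:sojourn}, $t_K\le C\ell_i$, and the $t_K$ of one level sum to at most $Cd$. Hence $\sum c_K^2\le Cd\sum_{i>j}a_i^2\ell_i\le Cd\,\ell_j^{2\alpha+1}$. Conditionally, $T_w$ and $T_{w'}$ have the same median, so the claim follows for fixed $z,z'$. A grid of mesh $2^{-C\lambda}$ and \eqref{eq:compare} make it uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $w=v_n$. At the start of stage $j$, let $Z_j$ be the set of points such that every cell of level at most $j$ containing the point has been resolved. The final step counts as stage $n$. Let $\mathcal I_j(w)$ be the event that every current leg $(z,z')$ satisfies
\begin{equation}\label{eq:invariant}
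\{M_w^{z,z'}\le\mu_j\}\subset Z_j,\qquad \nu_j\,T_w(z,z')\le T_w(x_0,x_T)+jn^2\delta_n .
\end{equation}
The event $\mathcal I_{j_0}(w)$ always holds. On $\mathcal I_j(w)$ the legs have length at most $C/\nu_j$, so all waypoints lie in a fixed disc.

\emph{The induction step.} Let $\vt$ be the completion drawn at stage $j$. Let $w'$ have the levels up to $j$ of $w$ and the higher levels of $\vt$. Given the history before stage $j$, the unresolved coefficients of $w$ are independent and have their original law. So $w$, $w'$ and $\vt$ have the same conditional law, and the events $\mathcal I_j(w)$, $\mathcal I_j(w')$ and $\mathcal I_j(\vt)$ have the same probability. No cell above level $j$ has been resolved, so Lemma~\ref{lem:conc} applies to $w$ and $w'$. Assume that all three events hold, together with the conclusion of that lemma for $d=C/\nu_j$.

The fields $w'$ and $\vt$ agree on $Z_j$. On an old leg, every route with excess at most $\mu_j$ in either field lies in $Z_j$. The two fields therefore have the same minimum time, and the route cut in step~2 is optimal for both, with the same clock. Now let $(z,z')$ be a new leg. A route on it with excess at most $\mu_j$ in either field can be extended, along the route that was cut, to a route on the old leg with the same excess. So it also lies in $Z_j$. It follows that
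\[
\{M_{\vt}^{z,z'}\le\mu\}=\{M_{w'}^{z,z'}\le\mu\}\qquad\text{for all }\mu\le\mu_j .
\]
This applies to $\mu=\frac65\mu_{j+1}$, by \eqref{eq:param}. Points with margin at most $2\mu_j$ in $w$ or $w'$ are within $C/\nu_j$ of $z$ and $z'$. At such points, Lemma~\ref{lem:conc} gives $|M_w^{z,z'}-M_{w'}^{z,z'}|\le Cn\sigma_j\le\mu_{j+1}/5$. Therefore
\begin{equation}\label{eq:sandwich}
\{M_w^{z,z'}\le\mu_{j+1}\}\subset\bigl\{M_{\vt}^{z,z'}\le\tfrac65\mu_{j+1}\bigr\}\subset\{M_w^{z,z'}\le2\mu_{j+1}\}.
\end{equation}

The left inclusion gives the first part of \eqref{eq:invariant} at stage $j+1$. The second part is immediate if $\nu_{j+1}=\nu_j$. Otherwise, the new legs divide the minimum time of the old leg in $w'$ equally. By Lemma~\ref{lem:conc}, the product of the number of legs and the minimum time of a leg in $w$ then increases by at most $Cn\nu_j\sigma_j\le Cn\delta_n\le n^2\delta_n$. Thus $\mathcal I_{j+1}(w)$ holds, and
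\[
\Prob\bigl(\mathcal I_{j+1}(w)^c\bigr)\le3\,\Prob\bigl(\mathcal I_j(w)^c\bigr)+Ce^{-cn^2}.
\]
Since $3^n\le2^{\lambda}$, both \eqref{eq:invariant} and \eqref{eq:sandwich} hold at all stages w.o.p.

\emph{The route.} The last completion agrees with $w$ on $Z_n$, and w.o.p.\ both fields satisfy $\mathcal I_n$. They then have the same optimal routes on every leg. Summing the second part of \eqref{eq:invariant} over the legs gives the stated bound on $\Jf_w(\hat\gamma)$.

\emph{The number of cells.} The initial step resolves at most $n^C$ cells. For $j_0<j\le n$ put $r_j=\sigma_j^{3/(3+2\alpha)}$. The definition of $\nu_j$ gives
\begin{equation}\label{eq:sigma}
E_j\le\min\bigl\{\ell_j^{\alpha+1/2},\ \ell_j^{2\alpha+1}/\delta_n\bigr\}\le\sigma_j\le2\min\bigl\{\ell_j^{\alpha+1/2},\ \ell_j^{2\alpha+1}/\delta_n\bigr\}.
\end{equation}
In particular, $r_j\ge\ell_j$ and $2^{-\lambda}\le E_n\le2\mu_j\le1$. Also $\nu_jr_j\le1$. This is clear if $\nu_j=1$, and otherwise $\nu_j\sigma_j\le\delta_n$, so that $\nu_jr_j\le\delta_nE_n^{-2\alpha/(3+2\alpha)}=\ell_n^{2\alpha/3}$.

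Theorem~\ref{thm:corridor} holds for all endpoints at once, so it applies to the random legs. Together with the right inclusion in \eqref{eq:sandwich}, it shows that the sets refined on entering stage $j$ are covered by $n^C(\nu_j+1/r_j)\le2n^C/r_j$ discs of radius $r_j$. These discs meet at most $n^Cr_j/\ell_j^2$ cells of level at most $j$. By \eqref{eq:sigma}, $\log_2(r_j/\ell_j^2)\le1+\phi(j)$, where
\[
\phi(j)=2j-\frac3{3+2\alpha}\max\Bigl\{(\alpha+\tfrac12)j,\ (2\alpha+1)j-\tfrac{4\alpha}3n\Bigr\}.
\]
This function is piecewise linear on $[0,n]$, with one corner at $j_*=8\alpha n/(3(2\alpha+1))$. Its values at the endpoints and at the corner are
\[
\phi(0)=0,\qquad \phi(n)=n,\qquad \phi(j_*)=n\left(1-\frac{(3-2\alpha)^2}{3(2\alpha+1)(2\alpha+3)}\right)\le n .
\]
So each of the at most $n$ stages resolves at most $n^C2^n$ cells.
\end{proof}

\subsection{A lower bound for every planner}

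We show that the eddies of level $j$ offer a gain of order $\delta_j$, and that a planner which resolves much fewer than $2^j$ cells captures almost none of it.

\begin{proposition}\label{prop:lower}
Let $j$ be large. Suppose that a planner is given all levels outside $[j,2j]$ and adaptively resolves at most $N=2^jj^{-16}$ cells with levels in $[j,2j]$. Then $\E\Reg(\hat\gamma)\ge c\,j^{-4}\delta_j$.
\end{proposition}

\begin{proof}
Take $\lambda=j$, so that the level $j$ is fine, and use the notation of Section~\ref{sec:stability}. Regret is nonnegative and $\vb$ is stable w.o.p., so we may condition on the levels below $j$ and assume that $\vb$ is stable. In this proof, $T_w$ without arguments means $T_w(x_0,x_T)$. Note that $a^2L/\ell=\lambda^{-4}\delta_j$ and $a^2\le\lambda^{-8}\delta_j$.

\emph{The available gain.} Cut an optimal ray of $\vb$ into at least $c/L$ blocks of equal duration $t_*\in[L/2,L]$. In the chart of one block $\rho$, consider the detour $\rho^\beta(t)=X(\beta\zeta(t/t_*),t)$. Here $\zeta(s)=\min\{3s,1,3-3s\}$ and $0<\beta\le\lambda^{-6}\ell$. By \eqref{eq:calib}, $\Jf_{\vb}(\rho^\beta)\le t_*+C\beta^2/L$. By \eqref{eq:taylor},
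\[
\Jf_v(\rho)-\Jf_v(\rho^\beta)\ge\sum_K\xi_Kd_K-C\beta^2/L-Ca^2L,\qquad d_K=\int_{\rho^\beta}p\cdot\psi_K-\int_\rho p\cdot\psi_K ,
\]
where the sum runs over all levels at least $j$, and the integrals use the $\vb$-clock.

Let $u$ be the initial heading of the block, and let $\tau$ be the direction of its initial velocity $y$. Both curves have velocity $y+o(1)$. A level-$j$ cell within $C\ell$ of a point $\rho(t)$, with $t/t_*\in[2/5,3/5]$, therefore meets them only where $\zeta=1$. For such a cell $K=(j,k)$, \eqref{eq:chart} gives, with $z=\rho(t)/\ell$,
\[
d_K=\int_0^\beta\!\!\int\partial_b\bigl(p\cdot\psi_K(X)\bigr)\,ds\,db
=\beta a\left(\frac{|p|\,(u\cdot\tau)}{|y|}\int_\R u\cdot D\psi(z-k+s\tau)\,\tau^\perp ds+o(1)\right).
\]
We used that $u^\perp\cdot\tau^\perp=u\cdot\tau$ and that the derivative along $\tau$ integrates to zero. By (A3), $|d_K|\ge c\beta a$ for at least $cL/\ell$ cells.

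The sum $\sum\xi_Kd_K$ is centered, and its fourth moment is at most a constant times its squared variance. By H\"older's inequality, its positive part has mean at least $c(\sum d_K^2)^{1/2}$. Taking the faster of the two routes in the true field thus saves, in expectation, at least
\[
c\beta a\sqrt{L/\ell}-C\beta^2/L-Ca^2L .
\]
For $\beta=c'aL^{3/2}\ell^{-1/2}=c'\lambda^{-6}\ell$, with $c'$ small, this is at least $ca^2L^2/\ell$. The unmodified ray has expected time at most $T_{\vb}+Ca^2$ in $v$. Summing over the blocks gives
\begin{equation}\label{eq:available}
\E T_v\le T_{\vb}-c\lambda^{-4}\delta_j .
\end{equation}

\emph{The resolved field along rays.} Let $q=\sum\xi_K\psi_K$, where the sum runs over the resolved cells with levels in $[j,2j]$. Fix a ray $\rho$ of $\vb$ and a time $|t|\le\Lb$. Each resolved cell that meets the ray between times $0$ and $t$ contributes $\xi_K$ times a known number to each of
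\[
\ell^{-1}\int_0^tp\cdot q(\rho)\,ds,\qquad \int_0^tp^\top Dq(\rho)\,ds .
\]
These numbers are bounded by $Ca$. Taken in the order in which the planner resolves the cells, the contributions are martingale differences. Apply Azuma's inequality to each possible number of contributions. We obtain, w.o.p.,
\begin{equation}\label{eq:sparse}
\ell^{-1}\Bigl|\int_0^tp\cdot q(\rho)\,ds\Bigr|+\Bigl|\int_0^tp^\top Dq(\rho)\,ds\Bigr|\le C\lambda a\sqrt{1+N(\rho,t)},
\end{equation}
where $N(\rho,t)$ counts the resolved cells within distance $\ell$ of that part of the ray. By stability and the bound $\|q\|_{C^2}\le2^{C\lambda}$, a grid of mesh $2^{-C\lambda}$ in the initial data and in $t$ makes \eqref{eq:sparse} hold for all rays starting in $B$ and all $|t|\le\Lb$ at once.

\emph{The gain open to the planner.} Assume \eqref{eq:sparse}. Cut an optimal route $\gamma$ of $\vb+q$ into at most $C/L$ blocks of equal duration $t_*\in[L/2,L]$, with endpoints $z_0,z_1,\dots$. Let $N_i$ count the resolved cells within distance $CL$ of $z_i$. By \eqref{eq:sojourn}, $\sum_i(1+N_i)\le C(1/L+N)\le CN$. Put $g_i=\lambda a\sqrt{1+N_i}$.

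In the chart of an optimal ray of $\vb$ from $z_i$ to $z_{i+1}$, define
\[
G(X(b,t))=\int_0^tp\cdot q(X(b,s))\,ds\qquad(|b|,|t|\le CL).
\]
Then $\nabla G\cdot(\vb+u_*)=p\cdot q$, and $|G|\le C\ell g_i$. Furthermore,
\[
\partial_b(G\circ X)=\int_0^t\bigl(\partial_bp\cdot q+p^\top Dq\,X_b\bigr)\,ds .
\]
The first term is $O(a)$ by \eqref{eq:chart}. An integration by parts using \eqref{eq:sparse} and \eqref{eq:chart} bounds the second by $Cg_i$. So $|\nabla G|\le Cg_i$. Along the block, $\dot\gamma=\vb+q+u$, and \eqref{eq:calib} gives
\[
\frac d{dt}(W-G)(\gamma)=1-\tfrac12|p|\,|u-u_*|^2-\nabla G\cdot(q+u-u_*)\le1+Cg_i^2 .
\]
Since $W(z_{i+1})-W(z_i)=T_{\vb}(z_i,z_{i+1})$, integration yields $T_{\vb}(z_i,z_{i+1})\le t_*+CLg_i^2+C\ell g_i$. Sum over the blocks and use the Cauchy--Schwarz inequality and $N=\lambda^{-16}/\ell$. The result is
\begin{equation}\label{eq:captured}
T_{\vb}-T_{\vb+q}\le C\lambda^2a^2LN+C\lambda a\ell\sqrt{N/L}\le C\lambda^{-5}\delta_j .
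\end{equation}

\emph{Conclusion.} Given everything the planner has seen, $v-(\vb+q)$ is the sum of a centered field of size $O(a)$ and of the levels above $2j$, which have size $O(a^2)$. By \eqref{eq:taylor} and \eqref{eq:captured},
\[
\E\Jf_v(\hat\gamma)\ge(1-Ca^2)\,\E\Jf_{\vb+q}(\hat\gamma)\ge(1-Ca^2)\,\E T_{\vb+q}\ge T_{\vb}-C\lambda^{-5}\delta_j .
\]
Subtracting \eqref{eq:available} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in (a) is Proposition~\ref{prop:lower} with the least $j$ such that $2^jj^{-16}\ge N$. The lower bound in (b) is the same proposition with $j=n+1$ and no cell resolved.

For the upper bounds, let $\hat\gamma$ be a route of bounded length that is independent of the levels above $n$. Then $\E\Jf_v(\hat\gamma)\le\E\Jf_{v_n}(\hat\gamma)+Ca_n^2$ by \eqref{eq:taylor}. Proposition~\ref{prop:value} with $j=\lambda=n+1$ now gives
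\begin{equation}\label{eq:transfer}
\E\Reg(\hat\gamma)\le\E\bigl[\Jf_{v_n}(\hat\gamma)-T_{v_n}(x_0,x_T)\bigr]+Cn^2\delta_n .
\end{equation}
Taking $\hat\gamma=\gamma_n$ proves (b).

For (a), choose the largest $n$ for which the cell bound of Proposition~\ref{prop:upper} is at most $N$, and run the margin planner. Return the straight segment instead if the planner is about to exceed its budget, or if its route is longer than $2(1+|x_T-x_0|/c_0)$. By Proposition~\ref{prop:upper}, this happens with probability at most $Ce^{-cn^2}$. So \eqref{eq:transfer} gives $\E\Reg(\hat\gamma)\le Cn^3\delta_n\le(\log N)^CN^{-4\alpha/3}$.
\end{proof}

\begin{remark}
The value of $v$ at a point is determined by the levels outside $[j,2j]$ together with at most $Cj$ other coefficients. The lower bound in Theorem~\ref{thm:main}(a) therefore also holds for planners that make $N$ exact, adaptively placed measurements of the velocity.
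\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the random flows considered here, allocating resolution according to the decision reduces the number of resolved eddies to the square root of the number that uniform refinement needs. Up to logarithms, no strategy saves more. The saving needs no oracle, because the margin of a randomly completed model locates the relevant cells, and the corridor theorem shows that there are few of them.

The theorems count resolved coefficients rather than arithmetic operations, and the planner is assumed to know the statistics of the flow. They concern steady subcritical planar flows, a point target, and the regret of a committed route. We have not optimized the logarithmic factors. The regret of an executed feedback policy, time-dependent or intermittent flows, and the range $\alpha\ge3/2$ are not treated here.

\appendix
\section{Uniform stability of rays}\label{app:rays}

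We prove Lemma~\ref{lem:rays}. It suffices to consider $0\le t\le\Lb$, since negative times are treated in the same way. Put $\Lambda=1+\sum_{i\le j}\ell_i^{\alpha-1}$. Then $\|Dw\|_\infty\le C\Lambda$ and
\[
\lambda\Lambda\Lb\le1+\sum_{i\le j}(\ell_j/\ell_i)^{1-2\alpha/3}\,\ell_i^{\alpha/3}\le C .
\]
This proves the first assertion. The heading and velocity of a ray change at rate at most $C\Lambda$, so the ray advances at speed at least $c$ in a fixed direction.

\emph{Oscillatory integrals along one ray.} Fix the initial data and a level $i\le j$. Let $d\in\{0,2\}$, let $\partial^d$ denote one component of a partial derivative of order $d$, and let $g(s)$ be a fixed smooth function of $(w(\rho(s)),\theta(s))$. We claim that, w.o.p.,
\begin{equation}\label{eq:osc}
\sup_{0\le t\le\Lb}\Bigl|\int_0^tg\,\partial^df_i(\rho)\,ds\Bigr|\le C\lambda\,\ell_i^{\alpha-d}\sqrt{\ell_i\Lb}.
\end{equation}
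If $\ell_i\ge\Lb$, this follows from the pointwise bound on the integrand. Suppose that $\ell_i<\Lb$. The ray meets at most $C\Lb/\ell_i$ cells of level $i$. Its visits to a cell $K$ lie in $[t_K,t_K+C\ell_i]$, where $t_K$ is the first hitting time. Freeze the weight and the velocity at that time, and put
\[
A_K=g(t_K)\int_0^\infty\partial^d\psi_K\bigl(\rho(t_K)+s\dot\rho(t_K)\bigr)\,ds,\qquad |A_K|\le C\ell_i^{\alpha-d+1}.
\]
During the passage, the weight changes by $O(\Lambda\ell_i)$ and the ray deviates from its tangent line by $O(\Lambda\ell_i^2)$. A completed passage therefore contributes $\xi_KA_K+O(\Lambda\ell_i^{\alpha-d+2})$ to the integral. At any time, only a bounded number of passages are incomplete. Hence
\[
\int_0^tg\,\partial^df_i(\rho)\,ds=\sum_{t_K\le t}\xi_KA_K+O\bigl((1+\Lambda\Lb)\,\ell_i^{\alpha-d+1}\bigr).
\]
Condition on the other levels, and reveal the coefficients of level $i$ in the order of the times $t_K$, breaking ties by a fixed rule. Up to time $t_K$, the ray depends only on coefficients revealed before $\xi_K$. The next cell and its number $A_K$ are thus known before its coefficient is revealed, and the partial sums form a martingale. The maximal form of Azuma's inequality gives \eqref{eq:osc}.

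Taking $d=0$ and $i=j$ gives (a) for this ray, because $\lambda a\sqrt{\ell\Lb}=\lambda^{1/2}E$. Next let
\[
\kappa(t)=\nabla_x\bigl(u\cdot Dw(x)\,u^\perp\bigr)\big|_{x=\rho(t),\,u=u(\theta(t))},\qquad \Gamma(t)=\int_0^t\kappa(s)\,ds .
\]
Sum \eqref{eq:osc} with $d=2$ over the levels of $w$. Since $\alpha<3/2$, the finest level dominates. The mean flow contributes at most $C\Lb$, and $\Lb\le1/\lambda$. Therefore, w.o.p.,
\begin{equation}\label{eq:curv}
\sup_{0\le t\le\Lb}|\Gamma(t)|\le C\lambda a\ell^{-3/2}\Lb^{1/2}+C\Lb\le\varepsilon/\Lb,\qquad\text{where }\varepsilon=C\lambda^{-1/2}.
\end{equation}

\emph{The linearized equations.} Suppose that a ray satisfies \eqref{eq:curv} with $2\varepsilon$ in place of $\varepsilon$. The linearization of \eqref{eq:ray} has the form
\[
\dot Y=Dw\,Y+u^\perp\Theta,\qquad \dot\Theta=-\kappa\cdot Y+O(\Lambda)\,\Theta .
\]
The variable $\omega=\Theta+\Gamma\cdot Y$ satisfies $\dot\omega=\Gamma\cdot\dot Y+O(\Lambda)\Theta$, in which $\kappa$ no longer appears. With $m=|\omega|+|Y|/\Lb$ we obtain
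\[
|\Theta-\omega|+|\dot Y-u^\perp\omega|+\Lb|\dot\omega|\le C\varepsilon m .
\]
Gronwall's inequality gives $m(t)\le Cm(0)$ on $[0,\Lb]$. Inserting this bound, and using $|\theta(t)-\theta(0)|\le C/\lambda$, proves (b) for this ray.

\emph{Uniformity in the initial data.} With overwhelming probability, (a) and \eqref{eq:curv} hold for all initial data in a grid of mesh $h=2^{-10\lambda}$. Join an arbitrary initial datum to a nearest grid point by a segment. Starting from the grid point, move along the segment for as long as $\sup|\Gamma|\le2\varepsilon/\Lb$. On this part of the segment (b) holds, so the rays differ from the grid ray by at most $Ch$ in position and $Ch/\Lb$ in heading. Since $\|w\|_{C^3}\le C2^{3\lambda}$, their functions $\Gamma$ differ from that of the grid ray by at most $C2^{-7\lambda}=o(\varepsilon/\Lb)$. By continuity the threshold $2\varepsilon/\Lb$ is never reached, and (b) holds on the whole segment. The integral in (a) changes by at most $C2^{-7\lambda}=o(E)$ along the segment. This completes the proof of Lemma~\ref{lem:rays}.\qed

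\end{document}
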